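# A Short Proof of the Three-Quarters Bound on the Number of Monomials Required to Separate Dichotomies of $\{-1,1\}^n$

Claude

*Autonomous unpublished manuscript*

Oztop proved in 2006 that every binary classification problem in $\{-1,1\}^n$, $n>1$, is solved by the sign of a polynomial with at most $2^n-2^n/4$ monomials. This letter derives the theorem from one elementary step: to choose two numbers, choose their mean first and their difference afterward. The proof uses no linear algebra, and it does not assume that functions on the cube have polynomial representations. It yields a deterministic algorithm with $O(n2^n)$ arithmetic operations. In a separate section, a finer count of the same step improves the bound to $(2^n+3^{n/2})/2$, lowering the ratio from $3/4$ to $1/2+o(1)$.

## 1 Introduction

A higher-order neuron classifies an input by the sign of a weighted sum of monomials. Each monomial takes up an input line, so one would like to know the maximum density $\Pi(n)$, the least number of monomials that is enough for every dichotomy of $\{-1,1\}^n$. A counting argument gives a lower bound of $0.11\times2^n$ (see Saks, 1993). Gotsman (1989) obtained the upper bound $2^n-\sqrt{2^n}+1$, and O'Donnell and Servedio (2003) obtained $(1-1/O(n))2^n$. Oztop (2006) was the first to save a constant fraction, proving $\Pi(n)\le 0.75\times2^n$. Amano (2010) reached the ratio $0.617$ for almost all dichotomies. For arbitrary dichotomies, $0.75$ was recently reported to be still the best ratio known (Oztop, 2026).

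The original proof, which is also the one reviewed by Oztop and Asada (2020), has four stages. It inverts a Sylvester-type Hadamard matrix to describe the cone of solutions, splits the inequalities into two coupled systems, parameterizes these by four positive vectors, and cancels coefficients by row reduction. One can condense it by interpolating half of the polynomial with few monomials and scaling up the other half. Even then, it needs the polynomial representation of functions on the cube, a rank argument, and a choice of scale.

The proof in sections 3 and 4 needs none of these. It keeps three ideas from Oztop (2006, equations 5.2, 5.16, and 5.17): split along the last variable, use the fact that every real number is a difference of two positive numbers, and work with the more frequent of two kinds of input pairs. The simplification is that the split, once stated for arbitrary sets of allowed values, does all the remaining work by itself. For the same reason it can be repeated with further gain, which leads to the stronger bound of section 6.

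Lemma 1 below is a form of the standard fact that values at $r$ points can be interpolated with $r$ monomials. We prove it from the split, with the count familiar from inductive proofs of the Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972). The full text of Amano (2010) was not available for comparison, and no novelty is claimed for the condensed argument just described.

**1.1 A Motivating Example.** Give the point $(-1,-1)$ a negative label and the other three points of $\{-1,1\}^2$ positive labels. Look for a solution $p=u(x_1)+x_2v(x_1)$, so that $u(x_1)$ is the mean of $p(x_1,1)$ and $p(x_1,-1)$.

At $x_1=1$ both values must be positive, which forces $u(1)>0$. At $x_1=-1$ they must have opposite signs, which puts no restriction on their mean. We may therefore take $u=1$ and save a monomial. What remains is $-1<v(1)<1$ and $v(-1)>1$, and $v=1-x_1$ satisfies both. Thus $p=1+x_2-x_1x_2$ is a solution. In general, each unrestricted value will save one monomial.

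## 2 Definitions

**Definition 1.** *A polynomial function on $\{-1,1\}^n$ is a real linear combination $p$ of the $2^n$ monomials $\prod_{i\in S}x_i$, $S\subseteq\{1,\dots,n\}$. Its number of monomials is the number of its nonzero coefficients. For $n=0$, the cube is a single point and $p$ is a constant.*

**Definition 2.** *A binary classification problem assigns labels $f(x)=\pm1$ to some points of $\{-1,1\}^n$. It is a dichotomy if all points are labeled. A polynomial function $p$ solves the problem if $f(x)p(x)>0$ at every labeled point. The maximum density $\Pi(n)$ is the least $d$ such that every dichotomy has a solution with at most $d$ monomials.*

**Definition 3.** *A system $I$ assigns a nonempty set $I(x)\subseteq\mathbb R$ to each $x\in\{-1,1\}^n$. A polynomial function $p$ solves $I$ if $p(x)\in I(x)$ for all $x$. The point $x$ is free if $I(x)=\mathbb R$.*

A dichotomy is thus a system in which each set is $(0,\infty)$ or $(-\infty,0)$. Arithmetic on sets is elementwise; for instance, $A+B=\{a+b:a\in A,\ b\in B\}$.

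## 3 Splitting a System

Let $I$ be a system with $n\ge1$. For $y\in\{-1,1\}^{n-1}$, put $A_y=I(y,1)$ and $B_y=I(y,-1)$. To solve $I$, first take any solution $u$ of the system

$$U(y)=\tfrac12(A_y+B_y), \tag{3.1}$$

and then any solution $v$ of the system

$$V(y)=\bigl(A_y-u(y)\bigr)\cap\bigl(u(y)-B_y\bigr). \tag{3.2}$$

The set $V(y)$ is nonempty: if $u(y)=(a+b)/2$ with $a\in A_y$ and $b\in B_y$, it contains $(a-b)/2$. Equation 3.2 says that $u(y)+v(y)\in A_y$ and $u(y)-v(y)\in B_y$. Hence $p=u+x_nv$ solves $I$. Its coefficients are those of $u$ together with those of $v$.

**Lemma 1.** *A system with $k$ free points has a solution with at least $k$ zero coefficients.*

**Proof.** Use induction on $n$. For $n=0$, take the constant $0$ if the point is free, and any allowed value otherwise. Let $n\ge1$. If at least one of $A_y,B_y$ is $\mathbb R$, then $U(y)=\mathbb R$. If both are, then also $V(y)=\mathbb R$, whatever $u$ is. So $U$ and $V$ have at least $k$ free points between them. Apply the induction hypothesis to $U$ and then to $V$. ∎

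## 4 Main Theorem: The Three-Quarters Bound

**Theorem 1 (main theorem; Oztop, 2006).** *Every binary classification problem in $\{-1,1\}^n$, $n>1$, has a solution with at most $2^n-2^n/4$ monomials. That is,*

$$\Pi(n)\le 2^n-2^n/4. \tag{4.1}$$

**Proof.** Label any unlabeled points arbitrarily to get a dichotomy $f$. For each $y$, exactly one of $f$ and $x_nf$ gives opposite labels to $(y,1)$ and $(y,-1)$. Multiplication by $x_n$ only permutes the monomials, so we may assume that $f$ does this for at least half of the $2^{n-1}$ points $y$. These points are free in $U$, because

$$(0,\infty)+(-\infty,0)=\mathbb R.$$

By lemma 1, $U$ has a solution $u$ with at least $2^n/4$ zero coefficients, and $V$ then has a solution $v$. Take $p=u+x_nv$. ∎

**Remark.** The proof is a deterministic algorithm. Every set that arises from a dichotomy is an open interval and can be stored by its endpoints. A system of dimension $n$ requires $O(2^n)$ operations and two recursive calls of dimension $n-1$. The total is $O(n2^n)$ arithmetic operations and comparisons.

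## 5 An Example

Table 1 treats the dichotomy from section 6 of Oztop (2006), with the variables numbered from 1. Three of the four points are free in $U$, and we take $u=-1$.

*Table 1: Splitting a Dichotomy of $\{-1,1\}^3$.*

| $y=(x_1,x_2)$ | $f(y,1)$ | $f(y,-1)$ | $U(y)$ | $V(y)$ for $u=-1$ | $p(y,1)$ | $p(y,-1)$ |
|---|---|---|---|---|---|---|
| $(1,1)$ | $-1$ | $1$ | $\mathbb R$ | $(-\infty,-1)$ | $-3$ | $1$ |
| $(-1,1)$ | $-1$ | $-1$ | $(-\infty,0)$ | $(-1,1)$ | $-1$ | $-1$ |
| $(1,-1)$ | $1$ | $-1$ | $\mathbb R$ | $(1,\infty)$ | $3$ | $-5$ |
| $(-1,-1)$ | $1$ | $-1$ | $\mathbb R$ | $(1,\infty)$ | $1$ | $-3$ |

To solve $V$, split again, writing $v=u'(x_1)+x_2v'(x_1)$. Equation 3.1 leaves $u'(1)$ free and requires $u'(-1)>0$, so we take $u'=1$. Equation 3.2 then requires $v'(1)<-2$ and $-2<v'(-1)<0$, so we take $v'=-2-x_1$. The result is

$$p=-1+x_3-2x_2x_3-x_1x_2x_3,$$

whose values appear in the last two columns. Notice that the second split created a free point although $V$ had none. Theorem 1 ignores such later savings, and we now count them.

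## 6 Extension of the Main Theorem

Nothing in this section is needed for theorem 1.

**Theorem 2 (extension of the main theorem).** *For every $n\ge1$,*

$$\Pi(n)\le\frac{2^n+3^{n/2}}{2}. \tag{6.1}$$

The analysis is borrowed from polar coding. Solving $U$ before $V$ parallels the successive cancellation of Arıkan (2009). The pair $z^2,\ 2z-z^2$ below comes from his recursion for the erasure channel. The function $\sqrt{z(1-z)}$ and inequality 6.5 are standard tools for measuring the speed of polarization (see Arıkan & Telatar, 2009; Guruswami & Xia, 2013). All the facts we need are proved here.

Call $I$ an *interval system* if each $I(x)$ is a nonempty open interval, possibly unbounded. Then $U$ and $V$ are interval systems too. Let $e(x)\in\{0,1,2\}$ be the number of finite endpoints of $I(x)$. Put $m(I)=\sum_xe(x)$ and $N=2^n$.

Two operations change neither $m(I)$ nor the least number of monomials in a solution:

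i. *Reflection.* Replace $I(x)$ by $x_nI(x)$ and $p$ by $x_np$. This replaces each $B_y$ by $-B_y$.

ii. *Change of variables.* Replace $I$ by $I\circ\sigma$ and $p$ by $p\circ\sigma$, where $\sigma$ is an automorphism of the group $\{-1,1\}^n$ under coordinatewise multiplication. The monomials are exactly the homomorphisms from this group to $\{-1,1\}$, so $\sigma$ permutes them. The group is a vector space over the two-element field, so $\sigma$ can send $(1,\dots,1,-1)$ to any prescribed $h\ne\mathbf 1=(1,\dots,1)$. The split then pairs each original point $x$ with $xh$.

The proof of theorem 2 rests on two lemmas.

**Lemma 2.** *Let $I$ be an interval system with $n\ge1$ and $m=m(I)$. After a change of variables and possibly a reflection, there is a number $t$ with $0\le t\le m^2/(4N)$ such that, for every solution $u$ of $U$,*

$$m(U)\le t\qquad\text{and}\qquad m(V)\le m-t. \tag{6.2}$$

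**Proof.** The function $C(h)=\sum_xe(x)e(xh)$ has average $m^2/N$. By the Cauchy–Schwarz inequality it is largest at $h=\mathbf 1$, so $C(h)\le m^2/N$ for some $h\ne\mathbf 1$. After the corresponding change of variables,

$$\sum_y e(y,1)\,e(y,-1)\le\frac{m^2}{2N}. \tag{6.3}$$

For a given $y$, let $a,a'\in\{0,1\}$ indicate whether $A_y$ is bounded below and above, respectively. Define $b,b'$ likewise for $B_y$. A sum of two intervals is bounded on a given side exactly when both are. A nonempty intersection of two intervals is bounded on a given side exactly when at least one is. Hence $U(y)$ has $ab+a'b'$ finite endpoints, and $V(y)$ has $(a+b'-ab')+(a'+b-a'b)$. Summing over $y$ gives $m(U)=P$ and $m(V)=m-Q$, where

$$P=\sum_y(ab+a'b'),\qquad Q=\sum_y(ab'+a'b).$$

The sum $P+Q$ is the left side of equation 6.3. Reflection exchanges $b$ with $b'$, and therefore $P$ with $Q$, so we may assume $P\le Q$. Take $t=(P+Q)/2$. ∎

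**Lemma 3.** *Let $0\le z\le1$ and $g(z)=\sqrt{z(1-z)}$. An interval system with $m(I)\le2zN$ has a solution with at most $zN+3^{n/2}g(z)$ monomials.*

**Proof.** Use induction on $n$. Let $n=0$. If $z<1/2$, then $m(I)=0$ and $p=0$ is a solution. If $z\ge1/2$, then $z+g(z)\ge z+(1-z)=1$, and one monomial suffices.

Let $n\ge1$. Apply lemma 2, and put $s=\max(t/N,\,2z-1)$ and $s'=2z-s$. Both $t/N$ and $2z-1$ are at most $z^2$, so

$$0\le s\le z^2\le 2z-z^2\le s'\le1. \tag{6.4}$$

We have $m(U)\le sN$. Since $V$ consists of $N/2$ intervals, we also have $m(V)\le\min(2zN-t,\,N)=s'N$. Apply the induction hypothesis to $U$ with parameter $s$, and then to $V$ with parameter $s'$. This solves $I$ with at most

$$zN+3^{(n-1)/2}\bigl(g(s)+g(s')\bigr)$$

monomials. The outer pair $s,s'$ and the inner pair $z^2,\,2z-z^2$ in equation 6.4 have the same sum. As $g$ is concave, $g(s)+g(s')$ is at most

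$$g(z^2)+g(2z-z^2)=g(z)\left(\sqrt z\,\sqrt{1+z}+\sqrt{1-z}\,\sqrt{2-z}\right)\le\sqrt3\,g(z), \tag{6.5}$$

where the last step is the Cauchy–Schwarz inequality. This completes the induction. ∎

**Proof of Theorem 2.** A dichotomy is an interval system with $m(I)=N$. Apply lemma 3 with $z=1/2$. ∎

**Remark.** The two operations also give a short proof of Oztop's own refinement, $\Pi(n)\le2^n-2^n/4-1$ for $n>2$ (Oztop, 2006, theorem 3). In the proof of theorem 1, $V(y)$ is a half-line wherever the two labels differ, and for $n>2$ there are at least two such $y$. Change variables in $V$ so that two of them are paired, and reflect if necessary so that their half-lines point in opposite directions. Splitting $V$ now creates a free point, and lemma 1 gives $v$ a zero coefficient.

## 7 The Bounds in Lower Dimensions

Table 2 lists the two bounds, rounded down. They agree for $n=2,3,4$. Theorem 2 is strictly stronger for every $n\ge5$, since $(\sqrt3/2)^n<1/2$ in that range.

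*Table 2: Upper Bounds on $\Pi(n)$.*

| $n$ | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| Theorem 1 | 3 | 6 | 12 | 24 | 48 | 192 | 768 |
| Theorem 2 | 3 | 6 | 12 | 23 | 45 | 168 | 633 |

## 8 Conclusion

The three-quarters bound follows from two observations: a pair of opposite labels leaves its mean free, and each free value saves a monomial. Both come from the same split into mean and difference. Counting the savings at every level of the recursion gives $\Pi(n)/2^n\le1/2+o(1)$. This upper bound has the leading term of the values $2^{n-1}$ and $2^{n-1}+1$ that Oztop (2006) tentatively suggested from small cases. No matching lower bound is proved here, and the asymptotic ratio remains undetermined between $0.11$ and $0.5$.
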